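\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}

\def\R{\mathbb{R}}
\def\cC{\mathcal{C}}
\def\cH{\mathcal{H}}
\def\cL{\mathcal{L}}
\def\cR{\mathcal{R}}
\def\bB{\mathbf{B}}
\def\bG{\mathbf{G}}
\def\bI{\mathbf{I}}
\def\bO{\mathbf{O}}
\def\bQ{\mathbf{Q}}
\def\bS{\mathbf{S}}
\def\bZ{\mathbf{Z}}
\DeclareMathOperator{\Tr}{Trace}
\DeclareMathOperator{\err}{err}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}

\begin{document}

\title{On the Sharp Connectivity Thresholds for Tight and Stable Registration of Sensor Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A large sensor network in $\R^d$ can be localized by solving small overlapping patches and registering them with a semidefinite relaxation. Sanyal, Jaiswal, and Chaudhury measured the overlap by its \emph{quasi connectivity} $k$, which can be computed by maximum flow, and asked how rigidity affects the tightness and stability of the relaxation. We answer this question in terms of $k$, in every dimension $d\ge2$. For exact measurements and generic locations, the relaxation is tight whenever $k\ge 2d+2$, and it can fail on an open set of locations when $k=2d+1$. For noisy measurements there is a second threshold. When $k=2d+2$, exponentially small noise can destroy tightness. When $k\ge 2d+3$ and the $N$ sensors are placed at random, the relaxation is tight under arbitrary noise of size $1/\kappa$, and amplifies the noise by at most $\kappa$, where $\kappa=N^{O(\log N/\log k)}$. This holds for all patch systems of polynomial size at once, so the patches may be selected using the data. The exponent is optimal up to a constant factor, for the relaxation and for every other method.
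\end{abstract}

\begin{IEEEkeywords}
Sensor networks, localization, registration, rigidity, connectivity, semidefinite programming, stability.
\end{IEEEkeywords}

\section{Introduction}

Most nodes of a wireless sensor network do not know where they are. Their locations have to be inferred from range measurements between nearby nodes, a problem that is NP-hard in general \cite{Saxe}. A scalable approach is to cover the network with small overlapping \emph{patches}, localize each patch in its own frame, and then \emph{register} the frames \cite{CLS,CKS,SJC}. Least-squares registration is nonconvex, but it has a natural relaxation to a semidefinite program (SDP) \cite{CKS}.

The success of this approach depends on how the patches overlap. Sanyal, Jaiswal, and Chaudhury \cite{SJC} introduced \emph{quasi connectivity} to measure the overlap. They showed that it can be computed by maximum flow, and that quasi $(d+1)$-connectivity is necessary for the solution in $\R^d$ to be unique. Their algorithm adds patches until this level is reached. They closed with two questions. The first was whether the condition is sufficient for uniqueness. The second was what rigidity implies about the tightness and stability of the registration algorithm. The second question is the subject of this paper. It matters because a unique solution is of little use if the algorithm misses it, or if a minute error in the data moves it far away.

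\subsection{Existing Guarantees}

Much is known about uniqueness at generic locations. Singh and Chaudhury \cite{SC1} proved that quasi $3$-connectivity suffices in the plane, and that quasi $(d+1)$-connectivity does not suffice for $d\ge3$. The principle that high connectivity forces rigidity goes back to Lov\'asz and Yemini \cite{LY}, and was established in all dimensions by Vill\'anyi \cite{Vil}. Jackson, Jord\'an, and Vill\'anyi \cite{JJV} recently showed that $5$-connected graphs in which every edge lies in a $5$-clique are globally rigid in $\R^3$. These results provide neither a recovery algorithm nor an error bound.

Chaudhury, Khoo, and Singer \cite{CKS} proved that the SDP recovers the locations from exact data when the patch system is \emph{affinely rigid} \cite{ZZ,GGLT}. This is known to hold for laterated systems \cite{CKS}, and for the system of all vertex neighborhoods of a $(d+1)$-connected graph \cite{GGLT}. Generic affine rigidity has a combinatorial characterization due to Whiteley \cite{Whi}. For an affinely rigid system, small noise gives a proportionally small error \cite{CKS} and preserves tightness \cite{SC2}; see also \cite{KMC}. However, the meaning of ``small'' depends on the least nonzero eigenvalue of a matrix built from the unknown locations. To our knowledge, no lower bound on this eigenvalue in terms of connectivity was known.

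Explicit error bounds for localization have required more structure. Javanmard and Montanari \cite{JM} obtained polynomial bounds for a different SDP, which uses all edges of a random geometric graph of sufficiently large radius. Arias-Castro and Vishwanath \cite{AV} treated lateration graphs, with constants that can be exponential in the size of the network.

\subsection{Contributions}

We determine what quasi $k$-connectivity guarantees for the SDP.

(i) The threshold for exact recovery is $k=2d+2$. Sufficiency can also be deduced from Whiteley's characterization, but we give a direct proof that serves as the model for (ii). We show that the SDP itself can fail at $k=2d+1$. In the plane, therefore, uniqueness is guaranteed from $k=3$, while tightness is guaranteed only from $k=6$.

(ii) Our main result is that one more unit of connectivity gives stability. For $N$ random sensors and any $k\ge2d+3$, the SDP tolerates noise of size $N^{-O(\log N/\log k)}$, and its error is at most $N^{O(\log N/\log k)}$ times the noise. Thus $O(\log^2N)$ correct bits per measurement suffice for tightness, whereas $\Omega(N)$ bits can be needed when $k=2d+2$. The bound holds simultaneously for all patch systems of polynomial size. This is essential for the method of \cite{SJC}, whose patches depend on the locations.

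(iii) The exponent $\log N/\log k$ is optimal up to a constant factor, whatever the algorithm. In particular, connectivity alone guarantees polynomial stability exactly when $k=N^{\Omega(1)}$.

\subsection{Organization}

Section \ref{sec:problem} formulates the problem and states the results. Exact recovery is treated in Section \ref{sec:exact}, and stability in Section \ref{sec:stab}. The matching counterexamples are built in Section \ref{sec:counter}. We conclude in Section \ref{sec:conc}. The proof of the key estimate is given in Section \ref{sec:supp}.

\section{The Tightness Problem}
\label{sec:problem}

Throughout, $d\ge2$ is fixed and $r=d+1$. The letters $c$ and $C$ denote positive constants that depend only on $d$ and may change from line to line.

The nodes $1,\dots,N$ have true locations $x_1,\dots,x_N\in[0,1]^d$. A \emph{patch system} consists of subsets $\cC_1,\dots,\cC_M$, $M\ge2$, that cover the nodes. The anchors, if any, form one of the patches. For each $v\in\cC_i$ we measure local coordinates $x_{v,i}\in\R^d$. The measurements have \emph{noise at most} $\varepsilon$ if there are rigid transforms $\cR_i$ with
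\[
\|\cR_i(x_{v,i})-x_v\|\le\varepsilon\qquad(v\in\cC_i).
\]
They are \emph{exact} if $\varepsilon=0$. Nothing else is assumed about the noise.

Least-squares registration minimizes
\begin{equation}
\label{LS}
\sum_{i=1}^M\sum_{v\in\cC_i}\|z_v-\bO_ix_{v,i}-t_i\|^2
\end{equation}
over $z_v,t_i\in\R^d$ and orthogonal matrices $\bO_i$. Define the $Md\times Md$ matrix $\bQ\succeq0$ by
\begin{equation}
\label{Q}
o^\top\bQ o=\min_{z\in\R^N,\ t\in\R^M}\ \sum_{i=1}^M\sum_{v\in\cC_i}(z_v-o_i^\top x_{v,i}-t_i)^2,
\end{equation}
where $o=(o_1,\dots,o_M)$ and $o_i\in\R^d$. The relaxation of \cite{CKS} is
\begin{equation}
\label{SDP}
\min_{\bG\succeq0}\ \Tr(\bQ\bG)\quad\text{s.t.}\quad[\bG]_{ii}=\bI_d\quad(1\le i\le M).
\end{equation}
A feasible $\bG$ of rank $m$ factors as $\bO^\top\bO$, where $\bO=[\bO_1\cdots\bO_M]$ and each $\bO_i$ is an $m\times d$ matrix with orthonormal columns. Its cost is the minimum of \eqref{LS} over $z_v,t_i\in\R^m$. In other words, the relaxation allows the patches to be assembled in a higher dimension.

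\begin{definition}[Tightness]
The relaxation is tight if \eqref{SDP} has a unique minimizer, and this minimizer has rank $d$.
\end{definition}

A tight relaxation yields the global minimizer $z=(z_v)$ of \eqref{LS}, up to a rigid transform. We measure its error by
\[
\err(z,x)=\min_{\cR\ \mathrm{rigid}}\ \max_v\|z_v-\cR(x_v)\|.
\]
Neither tightness nor the error depends on the local frames. In the proofs we therefore take every $\cR_i$ to be the identity.

The \emph{correspondence graph} $\Gamma$ is the bipartite graph that joins each patch to the nodes it contains.

\begin{definition}[Quasi connectivity, \cite{SJC}]
A patch system is quasi $k$-connected if any two patches are joined in $\Gamma$ by at least $k$ paths, no two of which share a node. The paths may share patches.
\end{definition}

By Menger's theorem, this is equivalent to the following \emph{cut property}: whenever the patches are split into two nonempty groups, at least $k$ nodes belong to both groups. In particular, $k\le N$.

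\begin{problem}[Tightness and stability]
For which $k$ is the relaxation tight on all quasi $k$-connected systems? How much noise does it then tolerate, and how large is its error?
\end{problem}

\begin{theorem}[Thresholds]
\label{main}
Let $x_1,\dots,x_N$ be independent and uniform on $[0,1]^d$. With probability tending to one as $N\to\infty$, all of the following hold.
\begin{itemize}
\item[(a)] There is a quasi $(2d+1)$-connected system for which the relaxation is not tight with exact measurements.
\item[(b)] For every quasi $(2d+2)$-connected system with exact measurements, the relaxation is tight and recovers $x$ up to a rigid transform. However, for one such system with $M\le N$, there are measurements with noise at most $2^{-cN}$ for which \eqref{SDP} has no minimizer of rank $d$.
\item[(c)] Let $k\ge2d+3$ and $\kappa=N^{C\log N/\log k}$. For every quasi $k$-connected system with $M\le N^2$, and all measurements with noise at most $\varepsilon\le1/\kappa$, the relaxation is tight and $\err(z,x)\le\kappa\varepsilon$.
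\item[(d)] For $2d+3\le k\le N^{1/10}$, there is a quasi $k$-connected system with $M\le N$ that has the following property. For all sufficiently small $\varepsilon$, the exact measurements of $x$ are also measurements, with noise at most $\varepsilon$, of locations $x'$ satisfying
\[
\err(x',x)\ge N^{c\log N/\log k}\,\varepsilon.
\]
\end{itemize}
\end{theorem}

In (d), no method can distinguish $x$ from $x'$. Every method therefore makes at least half of the displayed error on one of them. The bound $M\le N^2$ in (c) is only for convenience; Proposition \ref{perturb} covers any $M$.

\section{Exact Recovery}
\label{sec:exact}

A single coordinate of an assembly of the patches is an affine function on each patch. This leads to the quantity that controls the relaxation. For an affine function $b$ on $\R^d$, write $|b|$ for the maximum of $|b(x)|$ on $[0,1]^d$. Note that $\|\nabla b\|_\infty\le2|b|$.

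\begin{definition}[Lifts and gap]
A lift is a tuple $a=(a_1,\dots,a_M)$ of affine functions. Its mismatch, and its bend at node $v$, are
\[
e(a)=\max_{i,j}\max_{v\in\cC_i\cap\cC_j}|a_i(x_v)-a_j(x_v)|,\qquad
D_v=\max_{i,j:\ v\in\cC_i\cap\cC_j}\|\nabla a_i-\nabla a_j\|_\infty.
\]
The gap of a system with connected $\Gamma$ is $\mu=\inf\{e(a):\max_vD_v=1\}$.
\end{definition}

We will often use the inequality
\begin{equation}
\label{basic}
|a_i-a_j|\le dD_v+e(a)\qquad(v\in\cC_i\cap\cC_j).
\end{equation}
Taking one function to be a coordinate and the others to be zero shows that $\mu\le1$. Both $e(a)$ and $\max_vD_v$ are seminorms on a finite-dimensional space. Hence $\mu>0$ if and only if $e(a)=0$ forces all the $a_i$ to be equal. This is affine rigidity.

The locations are \emph{generic} if their coordinates are algebraically independent over $\mathbb{Q}$. Random locations with a density are almost surely generic.

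\begin{theorem}[Sufficient condition]
\label{exact}
For generic locations, every quasi $(2d+2)$-connected system has $\mu>0$. With exact measurements, the relaxation is tight and recovers $x$ up to a rigid transform.
\end{theorem}

\begin{proof}
Suppose that a lift with zero mismatch contains $m\ge2$ distinct functions $b_1,\dots,b_m$. Subtracting $b_1$, we may assume $b_1=0$. Let class $j$ consist of the patches that carry $b_j$, and let $S$ be the set of nodes that lie in more than one class. By the cut property, each class contains at least $2r$ nodes of $S$.

For $v\in S$, let $j_1(v)<j_2(v)$ be the first two classes containing $v$. The function $b_{j_2(v)}-b_{j_1(v)}$ is nonzero and vanishes at $x_v$. We can therefore solve for one coordinate $y_v$ of $x_v$, in terms of the other coordinates and the coefficients of this function. Let $F_0$ be the field generated over $\mathbb{Q}$ by all coordinates other than the $y_v$. Let $F_j$ be obtained by adjoining the coefficients of $b_1,\dots,b_j$. Then $y_v\in F_{j_2(v)}$, so $F_m$ has transcendence degree at least $|S|$ over $F_0$.

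Let $s_j$ be the number of $v\in S$ with $j\in\{j_1(v),j_2(v)\}$, so that $\sum_js_j=2|S|$. Class $j$ contains at least $2r-s_j$ other nodes $v\in S$. For each of these, the coordinates of $x_v$ and the value $b_j(x_v)=b_{j_1(v)}(x_v)$ lie in $F_{j-1}$. This gives linear equations over $F_{j-1}$ for the $r$ coefficients of $b_j$, and any $r$ or fewer of them are independent. The transcendence degree of $F_j$ over $F_{j-1}$ is thus at most
\[
\min\{r,\max(0,s_j-r)\}\le s_j/2.
\]
For $j=1$ it is zero, while $s_1>0$. The total is less than $|S|$, a contradiction. Hence $\mu>0$.

With exact measurements, the minimum of \eqref{SDP} is zero. If $\bO^\top\bO$ is a minimizer, each row of $\bO$ lists the gradients of a lift with zero mismatch. So all the $\bO_i$ are equal, which gives the remaining claims.
\end{proof}

\section{Stability}
\label{sec:stab}

We first reduce the noisy problem to a lower bound on the gap. Results of this type appear in \cite{CKS,SC2}, and the use of a dual certificate follows \cite{BBS,SC2}. We include a short proof in the form that we need.

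\begin{proposition}[Perturbation]
\label{perturb}
Let $n=N+M$ and $\mu>0$. If the noise is at most $\varepsilon\le c\mu^2/n^5$, then the relaxation is tight and $\err(z,x)\le Cn^2\varepsilon/\mu$.
\end{proposition}

\begin{proof}
Let $\bQ_0$ be the matrix \eqref{Q} for exact measurements. Any $o$ lists the gradients of a lift with mismatch at most $2(o^\top\bQ_0o)^{1/2}$. Summing the bends along paths in $\Gamma$ gives
\begin{equation}
\label{eig}
o^\top\bQ_0o\ge\frac{\mu^2}{4dM^3}\|o\|^2\qquad\text{whenever }\sum_io_i=0.
\end{equation}
The right side of \eqref{Q} is the squared length of an orthogonal projection of the vector $(o_i^\top x_{v,i})$, and the projection depends only on $\Gamma$. Hence $\|\bQ\|\le CN$ and $\|\bQ-\bQ_0\|\le CN\varepsilon$. The true transforms show that the minimum of \eqref{SDP} is at most $n^2\varepsilon^2$.

The identity matrix is strictly feasible. By duality, there is a symmetric block-diagonal $\Lambda$ such that $\bS=\bQ-\Lambda$ satisfies $\bS\bG=0$ for every minimizer $\bG$. The diagonal blocks give $[\Lambda]_{ii}=[\bQ\bG]_{ii}$, so
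\[
\|\Lambda\|\le\|\bQ\bG\|\le\big(\|\bQ\|\,\Tr(\bQ\bG)\,\|\bG\|\big)^{1/2}\le Cn^2\varepsilon.
\]
Thus $\|\bS-\bQ_0\|\le Cn^2\varepsilon$, and \eqref{eig} shows that $\ker\bS$ has dimension at most $d$. Every feasible matrix has rank at least $d$. Every minimizer therefore has rank $d$ and range $\ker\bS$. For two minimizers, the $d\times Md$ factors satisfy $\bO'=\bB\bO$ for some $\bB$. Since $\bB=\bO_1'\bO_1^\top$ is orthogonal, the minimizers coincide.

Finally, $\|z_v-\bO_ix_v-t_i\|\le2n\varepsilon$ for all $v\in\cC_i$. Each coordinate of the maps $x\mapsto\bO_ix+t_i$ is then a lift with mismatch at most $4n\varepsilon$, and hence with bends at most $4n\varepsilon/\mu$. By \eqref{basic}, all these maps are within $Cn^2\varepsilon/\mu$ of the first one on the cube.
\end{proof}

The key estimate is the following.

\begin{theorem}[Uniform gap]
\label{gap}
Let $x_1,\dots,x_N$ be independent, each with a density at most $\psi$ on $[0,1]^d$. With probability at least $1-1/N$, for every $k\ge2d+3$, every quasi $k$-connected patch system satisfies
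\[
\mu\ge(\psi N)^{-C\log N/\log k}.
\]
\end{theorem}

Theorem \ref{main}(c) follows by taking $\psi=1$ and applying Proposition \ref{perturb}. The polynomial factors are absorbed because $\log N/\log k\ge1$.

The proof is in Section \ref{sec:supp}, and we describe the idea here. In Theorem \ref{exact}, a lift that bends at $|S|$ nodes determines $|S|$ coordinates of $x$. At connectivity $k$, the same count allows the lift only $(2r/k)|S|$ free parameters. For $k>2r$, the deficit is proportional to $|S|$, which is enough to pay for a union bound over all the ways in which the patches can meet these nodes. A lift with small but nonzero mismatch has bends of many different sizes, so we carry out the count one scale at a time. The deficit can be avoided only if the number of bent nodes grows geometrically with the scale. Such growth cannot last for more than $O(\log N)$ scales.

\section{Counterexamples}
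\label{sec:counter}

We now prove the negative statements in Theorem \ref{main}. Each example comes from a multigraph. Its vertices are the patches, and each edge is a node shared by its two ends. By the cut property, a $k$-edge-connected multigraph gives a quasi $k$-connected system. We specify a small neighborhood for each node, and the argument works for any locations in these neighborhoods. With probability tending to one, the neighborhoods contain enough of the random sensors. Unused sensors are added to a single patch, which does not affect the arguments.

\subsection{Failure of Exact Recovery for $k=2d+1$}

Take the vertex set $\mathbb{Z}_{2r}^r$, and let $\sigma(i)\in\mathbb{Z}_{2r}$ be the sum of the entries of a vertex $i$. For $1\le j\le r$, join $i$ to $i+e_j$ unless $\sigma(i)=2j$. Each axis-parallel line loses one edge and becomes a path, so the graph is connected. Each vertex also loses one edge, so the degree is $2r-1=2d+1$.

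The following maps are automorphisms, where the indices $j$ are taken modulo $r$:
\begin{itemize}
\item translation by any vector with sum zero;
\item the linear map $e_j\mapsto e_{j+1}$, followed by translation by $2e_1$;
\item the linear map $e_j\mapsto-e_{-j}$, followed by translation by $e_1$.
\end{itemize}
The last two send $\sigma$ to $\sigma+2$ and $1-\sigma$. Hence the graph is vertex-transitive. By Mader's theorem, the edge connectivity of a connected vertex-transitive graph equals its degree \cite[Lemma 3.3.3]{GR}. The system is thus quasi $(2d+1)$-connected.

Let $\xi_1,\dots,\xi_r$ be a regular simplex in the interior of the cube, with barycentric coordinate functions $\lambda_1,\dots,\lambda_r$. Let $x^0$ place every edge of direction $j$ at $\xi_j$. At $x^0$, zero mismatch means that $a_i(\xi_j)$ is constant along each line of direction $j$. Since the lines are paths, these equations are linearly independent. Their solutions have a basis $a^\ell$ indexed by the set $\cL$ of lines: if $\ell$ has direction $j$, then $a^\ell_i=\lambda_j$ for $i\in\ell$, and $a^\ell_i=0$ otherwise. By independence of the equations, this basis extends continuously to all $x$ near $x^0$.

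Let $\bB(x)$ be the $|\cL|\times Md$ matrix whose $\ell$-th row lists the gradients of $a^\ell$. For any $\bZ\succ0$, the matrix $\bG=\bB^\top\bZ\bB$ is positive semidefinite and has zero cost. Its rank is $|\cL|-1>d$, because the only solutions with zero gradients are the constants. It remains to arrange that $[\bG]_{ii}=\bI_d$.

At $x^0$, if $\ell_1,\dots,\ell_r$ are the lines through $i$, then
\[
[\bG]_{ii}=\sum_{j,j'}\bZ_{\ell_j\ell_{j'}}\nabla\lambda_j\nabla\lambda_{j'}^\top.
\]
By the symmetry of the simplex, a positive multiple of the identity is a solution for $\bZ$. Moreover, the linear map from symmetric $\bZ$ to the list of symmetric blocks $[\bG]_{ii}$ is onto.Indeed, two lines meet at most once, so each off-diagonal entry of $\bZ$ affects at most one block. Within a block, suppose that a symmetric $A$ satisfies $\nabla\lambda_j^\top A\nabla\lambda_{j'}=0$ for all $j\ne j'$. Since $\sum_j\nabla\lambda_j=0$, the same holds for $j=j'$, and so $A=0$.

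By surjectivity and continuity, there is a solution $\bZ\succ0$ for every $x$ near $x^0$. This gives a minimizer of rank greater than $d$, and proves Theorem \ref{main}(a). For $d=2,3$, the generic solution in $\R^d$ is unique by \cite{SC1,JJV}, so the failure is due to the relaxation.

\subsection{Loss of Tightness for $k=2d+2$}

This example uses exponentially localized modes, similar to those of isostatic mechanical chains \cite{KL}. Let $M$ be odd, and index the patches cyclically by $0,\dots,M-1$. Patches $i$ and $i+1$ share a set $\cH_i$ of $d$ nodes, and patches $i-1$ and $i+1$ share one node $w_i$. Steps of length one and steps of length two each form a Hamilton cycle. Every cut therefore contains at least $2d+2$ nodes.

Place $\cH_i$ near a fixed $(d-1)$-simplex whose first coordinate is $0.4$ for even $i$, and $0.6$ for odd $i$. Let $h_i$ be the affine function that vanishes on $\cH_i$ and has slope one in the first coordinate. Choose $r+1$ disjoint intervals in $\{1,\dots,M-2\}$, each with $2m+1$ indices, where $m\ge cM$.

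Place $w_i$ near $(0.45,\frac12,\dots,\frac12)$ or $(0.55,\frac12,\dots,\frac12)$. When $i-1$ and $i$ lie in the same interval, use the point closer to the hyperplane whose index is closer to the center of that interval. All the neighborhoods have a small constant radius, so we can take $M$ proportional to $N$.

For each interval, set $\beta=1$ at its center and $\beta=0$ outside it. Inside, solve
\begin{equation}
\label{chain}
\beta_{i-1}h_{i-1}(x_{w_i})+\beta_ih_i(x_{w_i})=0.
\end{equation}
The two coefficients have absolute values close to $0.05$ and $0.15$. So $|\beta_i|$ falls by a factor of at least two with each step away from the center.

The space of affine functions has dimension $r$. Hence a linear combination of these $r+1$ sequences, with largest coefficient $1$ in absolute value, satisfies $\sum_i\beta_ih_i=0$. Define $a_0=0$ and $a_{i+1}=a_i+\beta_ih_i$. This lift is consistent around the cycle, and $|a_i|\le C$. By \eqref{chain}, it has a mismatch at no more than $2r+2$ nodes, of size at most $C\delta$, where $\delta=2^{-m}$. Also, $|\beta_j|=1$ for some $j$.

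For small $\tau>0$, take the measurements
\[
x_{v,i}=(\bI_d+\tau^2\nabla a_i\nabla a_i^\top)^{1/2}x_v,
\]
whose noise is at most $C\tau^2$. The measured patch $i$ is congruent to the set of points $(x_v,\tau a_i(x_v))$ in $\R^{d+1}$. For each $v$, let $q_v$ be this point for one patch containing $v$. Assembling the patches at the $q_v$ shows that the minimum of \eqref{SDP} is at most $C\tau^2\delta^2$.

Suppose that some minimizer has rank $d$. Then there are points $z_v\in\R^d$ such that $\|z_u-z_v\|$ and $\|q_u-q_v\|$ differ by at most $C\tau\delta$ whenever $u$ and $v$ share a patch.

Consider the $d+2$ nodes formed by $\cH_j$, one node of $\cH_{j-1}$, and $w_j$. Any two of them share a patch. The first $d+1$ span a simplex of volume at least $c$, and the lift equals $a_j$ on them. At $w_j$, it differs from $a_j$ by $|h_j(x_{w_j})|\ge c$. The Gram determinant of the simplex formed by their $q_v$ is thus at least $c\tau^2$. The corresponding determinant for the $z_v$ is zero.

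This determinant is a fixed polynomial in the distances, so $c\tau^2\le C\tau\delta$. Taking $\tau$ to be a large constant multiple of $\delta$ gives a contradiction. The noise is then at most $C4^{-m}\le2^{-cN}$. Together with Theorem \ref{exact}, this proves Theorem \ref{main}(b).

\subsection{Optimality of the Exponent}

Let $H_0$ have two vertices joined by $k$ edges. To obtain $H_{l+1}$ from $H_l$, replace each vertex by a complete graph on $k$ new vertices, and attach each of its old edges to a different new vertex. Every $H_l$ is $k$-regular.

Every $H_l$ is also $k$-edge-connected. Suppose that a cut of $H_{l+1}$ separates $j\le k/2$ vertices from the rest of their clique. Moving them across removes $j(k-j)\ge j$ edges from the cut and adds at most $j$. If this empties one side, the cut had $j(k-j)+j\ge k$ edges. Otherwise we continue until we reach a cut of $H_l$.

Fix noncollinear points $\xi_0,\xi_1,\xi_2$ in the interior of the cube. Place the edges that first appear in $H_l$ in the cube of side $\rho$ centered at $\xi_{l\bmod3}$, where $\rho$ is small. The patch system is $H_{3J}$, which has $k^{3J+1}$ nodes.

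We give each vertex an infinitesimal rigid motion $V(x)=Ax+b$, with $A$ skew-symmetric. The \emph{slip} at a node is the difference between the velocities that its two ends assign to it. In $H_0$, one vertex is at rest. The other rotates about $\xi_0$ in such a way that $\langle V(\xi_1),\xi_1-\xi_2\rangle=1$. All slips are at most $C\rho$.

Suppose that all slips in $H_{3j}$ are at most $\delta$. For each of its nodes $v$, choose one end. Let $\xi,\xi'$ be the two centers that are not near $x_v$. The angle between $x_v-\xi$ and $x_v-\xi'$ is bounded away from $0$ and $\pi$. Hence the velocity needed to cancel the slip at $v$ can be written as
\[
A(x_v-\xi)+A'(x_v-\xi'),
\]
with $A,A'$ skew-symmetric and of norm at most $C\delta$.

In the next three steps, each new vertex inherits the motion of its parent. At the step whose new edges lie near $\xi$, we add the rotation $A(x-\xi)$ to the new vertex holding the chosen end of $v$. We do likewise for $\xi'$. This cancels the slip at $v$.

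A node created during these steps lies within $C\rho$ of the center of the rotations added at its creation. Its slip is therefore at most $C\rho\delta$. The remaining steps of the three do not change this slip, because each new vertex holds only one old edge.

All slips in $H_{3J}$ are thus at most $(C\rho)^{J+1}$, and each motion is within $C\rho$ of that of its ancestor in $H_0$. Let $\dot x_v$ be the velocity assigned to $v$ by one of its patches, and set $x'=x+s\dot x$. For small $s>0$, every patch of $x'$ is within $\varepsilon=2s(C\rho)^{J+1}$ of a rigid image of the same patch of $x$.

On the other hand, if $J\ge1$, there is a node near $\xi_1$ in the rotating half and a node near $\xi_2$ in the other half. Their distance changes by at least $cs$. Hence $\err(x',x)\ge cs$.

Finally, take $\rho=N^{-1/(2d)}$. With probability tending to one, each of the three cubes contains at least $\sqrt N/2$ sensors. Let $J$ be the largest integer with $k^{3J+1}\le\sqrt N/2$. For $k\le N^{1/10}$ and large $N$, we have $J\ge1$ and $J+1\ge c\log N/\log k$. This proves Theorem \ref{main}(d).

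\section{Conclusion}
\label{sec:conc}

The maximum-flow test of \cite{SJC} certifies the performance of the registration SDP, provided that its target is raised. A flow of $2d+2$ gives exact recovery, and a flow of $2d+3$ gives tightness and stability under noise. Neither number can be lowered. From $2d+3$ onward, the worst-case noise amplification of the SDP matches that of the best possible method, up to a constant in the exponent.

Our bounds concern the worst patch system of a given connectivity, and particular systems can be much better conditioned. We do not know whether the gap is inverse polynomial when a quasi $(2d+3)$-connected system is fixed first and the locations are then drawn uniformly. It would also be interesting to prove an analogue of Theorem \ref{gap} for distance graphs of constant connectivity that have no large cliques.

\section{Supplementary: Proof of Theorem \ref{gap}}
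\label{sec:supp}

The proof is a multiscale form of the covering method used for singular values of random matrices \cite{RV}. Set
\[
k_0=2r+1=2d+3,\qquad K=(\psi N)^{C_1},\qquad\theta=K^{-C_2}.
\]
Here $C_1$ is a large constant, and $C_2$ is a large constant chosen last. No constant in a bound of the form $K^{C(\cdot)}$ depends on $C_2$.

Call $x$ \emph{spread} if $|b|\le K\max_{v\in W}|b(x_v)|$ for every affine function $b$ and every set $W$ of $r$ nodes. A given node lies within $\delta$ of the hyperplane through $d$ given other nodes with probability at most $C\psi\delta$. If this never happens, all barycentric coordinate functions are bounded by $\sqrt d/\delta$ on the cube. By a union bound, we can choose $C_1$ so that $K\ge3rN$ and $x$ is spread with probability at least $1-1/(2N)$.

We say that a quantity \emph{varies by at most} $\delta$ on a set if any two of its values are within $\delta$. For $A\ge1$, a set on which an affine function varies by at most $A\delta$ can be split into at most $(CA)^r$ parts on which it varies by at most $\delta$.

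\subsection{Counting at One Scale}

The first lemma is the quantitative form of the count in Theorem \ref{exact}.

\begin{lemma}[Covering]
\label{cover}
Let $x^*$ be spread, let $S$ be a set of $m$ nodes, and let $I$ be a set of $2m$ indices. For each $p\in I$, fix a set $W(p)$ of $k_0$ nodes of $S$, and numbers $\alpha_{w,p}\in[-K,K]$ for $w\in W(p)$. Consider the tuples $(b_p)_{p\in I}$ of affine functions, with $|b_p|\le1$, for which there are affine maps $u_w:\R\to\R$ with slopes in $[-2,2]$ such that
\[
|b_p(x_w^*)-u_w(\alpha_{w,p})|\le12K\theta\qquad(p\in I,\ w\in W(p)).
\]
These tuples can be split into at most $K^{Cm}\theta^{-2rm/k_0}$ parts, on each of which every $b_p$ varies by at most $\theta$.
\end{lemma}

\begin{proof}
Order $I$ arbitrarily. For $w\in W(p)$, we define a number $U_{w,p}\ge1$. If $p$ is the first index with $w\in W(p)$, set $U_{w,p}=1/\theta$. Otherwise, let $\ell$ and $\ell'$ be the diameters of $\{\alpha_{w,p'}:p'<p\}$ and $\{\alpha_{w,p'}:p'\le p\}$, each replaced by $\theta$ if it is smaller than $\theta$. Set $U_{w,p}=\ell'/\ell$. The product telescopes, giving
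\begin{equation}
\label{tele}
\prod_{p:\ w\in W(p)}U_{w,p}\le2K\theta^{-2}\qquad(w\in S).
\end{equation}

Consider a part on which $b_{p'}$ varies by at most $\theta$ for all $p'<p$. We claim that $b_p(x_w^*)$ varies by at most $99K\theta U_{w,p}$ on it. This is clear if $p$ is the first index for $w$.

Otherwise, take two tuples in the part, with maps $u_w$ and $u_w'$. Then $|u_w-u_w'|\le25K\theta$ at all earlier points $\alpha_{w,p'}$. So the slope of $u_w-u_w'$ is at most $50K\theta/\ell$ in absolute value. When $\ell=\theta$, this holds because the slope is at most $4$. It follows that $|u_w-u_w'|\le75K\theta U_{w,p}$ at $\alpha_{w,p}$, which proves the claim.

Choose the $r$ nodes of $W(p)$ with the smallest $U_{w,p}$. For each of them, cut the range of $b_p(x_w^*)$ into intervals of length $\theta/K$. This produces at most
\[
(100K^2)^r\prod_{w\in W(p)}U_{w,p}^{\,r/k_0}
\]
subparts. Since $x^*$ is spread, $b_p$ varies by at most $\theta$ on each. Multiplying over $p$ and using \eqref{tele} completes the proof.
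\end{proof}

\subsection{Eliminating the Patch System}

Consider a quasi $k$-connected system with $k\ge k_0$, and a lift $a$ with $\max_vD_v=1$. We may assume $a_1=0$. For $l\ge0$, define
\[
S_l=\{v:D_v\ge\theta^l\},\qquad n_l=|S_l|\ge1,\qquad I_l=S_l\times\{0,1\}.
\]
Let $L\ge0$ be an integer, to be chosen from the sequence $(n_l)$, and suppose that
\begin{equation}
\label{small}
e(a)\le\theta^{L+6}.
\end{equation}

At each node $v$ with $D_v>0$, choose two functions and a coordinate that attain the bend. Denote the functions by $a_{v,0},a_{v,1}$, this coordinate of $x_v$ by $y_v$, and the partial derivative in this coordinate by $\partial_v$. Order the functions so that
\begin{equation}
\label{Dv}
D_v=\partial_va_{v,1}-\partial_va_{v,0}.
\end{equation}
We now have a function $a_p$ for each $p\in I_l$. By \eqref{basic} and \eqref{small},
\begin{equation}
\label{P1}
|a_p|\le K,\qquad D_v\ge\theta^l,\qquad|a_{v,1}(x_v)-a_{v,0}(x_v)|\le\theta^{L+6}\qquad(p\in I_l,\ v\in S_l).
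\end{equation}
We say that a node $w\in S_l$ \emph{supports} $p$ at level $l$ if
\begin{equation}
\label{P2}
|a_p(x_w)-a_{w,0}(x_w)|\le K\theta^l\qquad\text{and}\qquad|\partial_wa_p-\partial_wa_{w,0}|\le KD_w.
\end{equation}

\begin{lemma}[Support]
\label{support}
For $1\le l\le L+6$, every $p\in I_L$ is supported at level $l$ by at least $k$ nodes.
\end{lemma}

\begin{proof}
Delete $S_l$ from $\Gamma$. By \eqref{basic}, the functions on two patches in the same component are within $rN\theta^l<1/2$ of each other. Some two functions differ by at least $1/2$, so the patches do not all lie in one component.

By the cut property, the component containing the patch of $a_p$ shares at least $k$ nodes with the other patches. Each such node $w$ lies in $S_l$. Comparing $a_p$ with the function on a patch of this component that contains $w$, we bound the two quantities in \eqref{P2} by $rN\theta^l+\theta^{L+6}$ and $2rN\theta^l+D_w$. These bounds suffice, since $K\ge3rN$ and $D_w\ge\theta^l$.
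\end{proof}

This is the only place where connectivity is used. A \emph{pattern} consists of the following data:
\begin{itemize}
\item an integer $L$ and nonempty sets of nodes $S_0\subseteq\dots\subseteq S_L$;
\item a coordinate for each $v\in S_L$;
\item a set $W_l(p)$ of $k_0$ nodes of $S_l$, for each $1\le l\le L$ and $p\in I_{\min(l+1,L)}$.
\end{itemize}
Its \emph{weight} is $T=n_0+\dots+n_L$. A pattern can be written as a list of at most $CT$ nodes and separators, together with the coordinates. So there are at most $K^{CT}$ patterns of weight $T$.

A \emph{realization} of a pattern is a spread $x$, together with affine functions $(a_p)_{p\in I_L}$, that satisfies \eqref{P1} for $l\le L$ and \eqref{P2} for all $w\in W_l(p)$. Here $D_v$ is defined by \eqref{Dv}. If $x$ is spread, a lift satisfying \eqref{small} gives a realization of some pattern. Patterns and realizations make no reference to a patch system, which is why the final bound is uniform.

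\subsection{Counting Across Scales}

Fix a pattern, and fix all coordinates of $x$ except $y=(y_v)_{v\in S_L}$. For two realizations $(x,a)$ and $(x^*,a^*)$, put $g_p=a_p-a_p^*$. For $w\in S_L$, we have the identity
\begin{equation}
\label{ID}
g_p(x_w)=a_p(x_w)-a_p^*(x_w^*)-(y_w-y_w^*)\,\partial_wa_p^*.
\end{equation}
Applying it to the two functions at $v$, and using \eqref{P1}, gives
\begin{equation}
\label{Y}
D_v^*\,|y_v-y_v^*|\le|g_{v,0}|+|g_{v,1}|+2\theta^{L+6}.
\end{equation}
For $w\in W_l(p)$, set $\alpha_{w,p}=(\partial_wa_p^*-\partial_wa_{w,0}^*)/D_w^*$, which lies in $[-K,K]$. Then
\begin{equation}
\label{rel}
\big|g_p(x_w)-(1-\alpha_{w,p})g_{w,0}(x_w)-\alpha_{w,p}\,g_{w,1}(x_w)\big|\le4K\theta^l.
\end{equation}
Indeed, the last term of \eqref{ID} cancels in this combination. Each of the other two terms contributes at most $2K\theta^l$, by \eqref{P1} and \eqref{P2}.

\begin{lemma}[Chaining]
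\label{chaining}
The realizations with the fixed coordinates can be split into at most $K^{CT}\theta^{-n_L-2rT/k_0}$ parts, on each of which every $a_p$, $p\in I_L$, varies by at most $\theta^L$.
\end{lemma}

\begin{proof}
First split so that every $y_v$ varies by at most $\theta$, and $a_p$ varies by at most $1$ for $p\in I_{\min(1,L)}$. This takes at most $K^{CT}\theta^{-n_L}$ parts, and settles the case $L=0$.

Now let $1\le l\le L$, and consider a part on which $a_p$ varies by at most $\theta^{l-1}$ for $p\in I_l$. Fix a realization $(x^*,a^*)$ in it. For any other, set
\[
b_p=g_p/\theta^{l-1},\qquad u_w(\alpha)=(1-\alpha)b_{w,0}(x_w^*)+\alpha\,b_{w,1}(x_w^*).
\]
Then $|b_p|\le1$, and the slope of $u_w$ lies in $[-2,2]$. Replacing $x_w$ by $x_w^*$ changes the value of each $b_p$ by at most $2\theta$. Hence \eqref{rel} gives
\[
|b_p(x_w^*)-u_w(\alpha_{w,p})|\le4K\theta+2\theta(2+2K)\le12K\theta.
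\]
Lemma \ref{cover} splits the part into at most $K^{Cn_l}\theta^{-2rn_l/k_0}$ subparts, on which $a_p$ varies by at most $\theta^l$ for $p\in I_l$.

If $l<L$, let $p\in I_{l+1}$, and apply \eqref{rel} to any two realizations in one subpart. We obtain $|g_p(x_w)|\le7K\theta^l$ for all $w\in W_l(p)$. Since $x$ is spread, $|g_p|\le7K^2\theta^l$. A further split into $K^{Cn_{l+1}}$ pieces reduces this variation to $\theta^l$, as the next step requires. Multiplying the counts over $l$ proves the lemma.
\end{proof}

The locations of the nodes in $S_L$ have joint density at most $\psi^{n_L}\le K^T$, and are independent of the others. Suppose that, for every value of the fixed coordinates, the vectors $y$ occurring in realizations have Lebesgue measure at most $\nu$. By Fubini's theorem, the pattern then has a realization at the random $x$ with probability at most $K^T\nu$.

\subsection{Bounded Connectivity}

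Consider a pattern with
\begin{equation}
\label{kind1}
n_L\le T/(4k_0).
\end{equation}
For $v\in S_L$, let $l(v)$ be the least $l$ with $v\in S_l$. On a part given by Lemma \ref{chaining}, \eqref{Y} confines $y_v$ to an interval of length $8\theta^{L-l(v)}$. Moreover, $\sum_v(L-l(v))=T-n_L$. Since $1-2r/k_0=1/k_0$, we can take
\[
\nu=K^{CT}\theta^{T/k_0-2n_L}\le\big(K^C\theta^{1/(2k_0)}\big)^T.
\]
Sum over all patterns and all $T\ge1$. For large $C_2$, the probability that some pattern satisfying \eqref{kind1} has a realization at $x$ is at most $1/(4N)$.

For any lift, \eqref{kind1} holds for some $L\le C\log N$. To see this, write $T_l=n_0+\dots+n_l$. As long as $n_l>T_l/(4k_0)$, we have both $T_l>T_{l-1}/(1-1/(4k_0))$ and $T_l<4k_0N$.

Thus, if $x$ is spread and outside the exceptional event, \eqref{small} must fail for this $L$. Every quasi $k_0$-connected system then satisfies
\begin{equation}
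\label{bound1}
\mu\ge\theta^{C\log N}.
\end{equation}
This proves the required bound when $k$ is less than any fixed constant $k_1$.

\subsection{Large Connectivity}

Let $k\ge k_1$, where $k_1$ is sufficiently large in terms of $d$. Given a lift, now choose $L\ge0$ to maximize $n_Lk^{-L/12}$. Since $1\le n_l\le N$ for all $l$, we obtain
\[
L\le12\log N/\log k,\qquad n_{L+6}\le\sqrt k\,n_L,\qquad T\le2n_L.
\]

Suppose that \eqref{small} holds. We claim that there is a set $R$ of at most $n_L/12$ nodes that contains, for each $p\in I_L$, at least $r$ nodes supporting $p$ at level $L+6$. Sample each node of $S_{L+6}$ independently with probability $k^{-3/4}$. For every $p$ with fewer than $r$ sampled supporting nodes, add $r$ supporting nodes. By Lemma \ref{support}, the expected size of the resulting set is at most
\[
k^{-1/4}n_L+2rn_L\,\mathbb{P}\big(\mathrm{Bin}(k,k^{-3/4})<r\big)\le n_L/12.
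\]
This proves the claim.

Extend the pattern by recording $R$ and, for each $p\in I_L$, a choice of $r$ such nodes, which we say that $p$ \emph{uses}. There are still at most $K^{CT}$ extended patterns of weight $T$. Whenever $p$ and $p'$ both use $w$, we require of a realization that
\begin{equation}
\label{P3}
|a_p(x_w)-a_{p'}(x_w)|\le2K\theta^{L+6},\qquad\text{and}\qquad|\partial_wa_p-\partial_wa_{p'}|\le2KD_w\ \text{ if }w\in S_L.
\end{equation}
Our lift satisfies these conditions by \eqref{P2}.

Now fix any extended pattern with $T\le2n_L$ and $|R|\le n_L/12$, fix the coordinates other than $y$, and take a part from Lemma \ref{chaining}. For $w\in R\cap S_L$, the range of $y_w$ lies in a smallest interval. By \eqref{Y}, its length is at most $\min(1,8\theta^L/D_w^*)$ for every realization $(x^*,a^*)$ in the part. Cut it into $\lceil\theta^{-6}\rceil$ equal pieces, and fix a realization $(x^*,a^*)$ in each resulting subpart. On that subpart,
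\[
|y_w-y_w^*|\le\theta^6\qquad\text{and}\qquad D_w^*\,|y_w-y_w^*|\le8\theta^{L+6}.
\]
For $w\in R\setminus S_L$, we simply have $x_w=x_w^*$. Recall also that $|g_p|\le\theta^L$. In both cases, \eqref{ID} and \eqref{P3} give
\[
|g_p(x_w^*)-g_{p'}(x_w^*)|\le24K\theta^{L+6}
\]
whenever $p$ and $p'$ both use $w$.

For each used node $w$, pick one $p$ that uses it, and cut the range of $g_p(x_w^*)$ into intervals of length $\theta^{L+6}$. The two rounds of cuts produce at most $(C\theta^{-12})^{|R|}\le C^{n_L}\theta^{-n_L}$ pieces from each part.

On each piece, every $a_p$ varies by at most $49K\theta^{L+6}$ at $r$ of the points $x_w^*$. Since $x^*$ is spread, $a_p$ itself varies by at most $49K^2\theta^{L+6}$. By \eqref{Y}, every $y_v$ varies by at most $CK^2\theta^6$. We can therefore take
\[
\nu=K^{CT}\,\theta^{-n_L-T}\,\theta^{-n_L}\,\theta^{6n_L}\le(K^C\theta)^T.
\]
For large $C_2$, the probability that any such extended pattern has a realization at $x$ is at most $1/(4N)$. This event does not depend on $k$. If $x$ is spread and outside it, then \eqref{small} fails, and
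\begin{equation}
\label{bound2}
\mu\ge\theta^{6+12\log N/\log k}
\end{equation}
for every $k\ge k_1$ and every quasi $k$-connected system.

The three exceptional events have total probability at most $1/N$. Since $\theta$ is a fixed negative power of $\psi N$, and $k\le N$, the bounds \eqref{bound1} and \eqref{bound2} prove Theorem \ref{gap}. \qed

\end{document}
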